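\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Best possible ordering results between the largest claims of two exponentiated location-scale portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
We determine how far the largest claims of two heterogeneous portfolios can be ordered when the claims are independent and follow the exponentiated location-scale model. All parameter vectors are similarly ordered, and the occurrence probabilities, locations and shapes are related by weak submajorization. Let $p$ be the largest occurrence probability and $\tilde r$ the baseline reversed hazard rate. If $p<1$, no baseline makes the $p$-larger order or the reciprocal majorization of the inverse scales sufficient for the usual stochastic order. When $x\tilde r(x)$, respectively $x^2\tilde r(x)$, is decreasing, we find the best inequality between the two distribution functions that is valid for all portfolio sizes. It takes the form $F_{n:n}\le 1-p+p\,G_{n:n}^{1/p}$ if and only if $p\le 3/4$. Under weak supermajorization of the inverse scales, we also find the best lower bound for the ratio of the reversed hazard rates, over the baselines with $x\tilde r(x)$ decreasing and convex. This bound changes form at $p=1/2$.

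\medskip
\noindent{\bf Keywords:} Largest claim amounts, stochastic orderings, $p$-larger order, reciprocal majorization, sharp bounds.

\noindent{\bf Mathematics Subject Classification:} 60E15; 62G30; 60K10.

\section{Introduction}

Claim severities are often modelled by adjusting one baseline distribution through a few parameters. In the exponentiated location-scale (ELS) model, a severity has distribution function $F^{\alpha}(\frac{x-\lambda}{\theta})$, with shape $\alpha>0$, location $\lambda\ge0$ and scale $\theta>0$. The scale, location and proportional reversed hazard rate models are special cases. We write $f$, $r=f/(1-F)$ and $\tilde r=f/F$ for the density, the hazard rate and the reversed hazard rate of the baseline $F$.

Consider two portfolios of $n$ risks, $U_i=J_iX_i$ and $V_i=J_i^*Y_i$. The severities $X_i$ and $Y_i$ follow the ELS model. The Bernoulli variables $J_i$ and $J_i^*$, with means $p_i$ and $q_i$, record whether a claim is made. The largest claims $U_{n:n}=\max_iU_i$ and $V_{n:n}=\max_iV_i$ have distribution functions $F_{n:n}$ and $G_{n:n}$. They are also the lifetimes of two parallel systems whose components may fail to start.

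Much is known when every claim is certain to occur. For exponential variables, \citet{KK} showed that the $p$-larger order of the inverse scales gives $U_{n:n}\ge_{st}V_{n:n}$. \citet{KFK} extended this to scale models with $x\tilde r(x)$ decreasing. \citet{KT}, building on that work, obtained the reversed hazard rate order from weak supermajorization when $x\tilde r(x)$ is also convex. For random occurrences, \citet{BPB} treated the scale model. \citet{BZZ} ordered the largest claims when the survival function is convex in the parameter. Further sufficient conditions were given by \citet{ZCZ}, by \citet{BAB} for location-scale severities, and by \citet{Das} for a random number of claims.

Our starting point is the paper of \citet{DK} on the ELS model. Their Theorems 4.3 and 4.5 assert the usual stochastic order under the $p$-larger order and under reciprocal majorization. Their Theorems 4.8 and 4.11 assert the reversed hazard rate order under weak supermajorization. These theorems assume that $xr(x)$ or $x^2r(x)$ is decreasing, which no distribution satisfies on all of $(0,\infty)$ (Remark \ref{rem:vac}). We show that no other condition on the baseline would give these conclusions when $p=\max_ip_i<1$. It is then natural to ask for the strongest conclusions that do hold. We are not aware of an earlier answer, and we give three, for independent risks whose parameter vectors are similarly ordered and weakly submajorized as in $(A2)$ below.
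\begin{itemize}
\item For any baseline and a common shape, we find the exact probability level above which the $p$-larger order, or reciprocal majorization, guarantees $F_{n:n}\le G_{n:n}$ for $n\ge3$. This level is never below $1-p$, and it can be $1$ (Theorem \ref{th:level}).
\item Our main result covers all levels. Suppose that $x\tilde r(x)$ is decreasing for the $p$-larger order, or that $x^2\tilde r(x)$ is decreasing for reciprocal majorization. We find the best function $\Gamma_p$ such that $F_{n:n}\le\Gamma_p(G_{n:n})$ for all $n$. It does not depend on the baseline, and
\[
\Gamma_p(v)=1-p+pv^{1/p}\ \text{ for all } v\quad\Longleftrightarrow\quad p\le 3/4 .
\]
For larger $p$, a second family of portfolios becomes extremal (Theorems \ref{th:main}--\ref{th:34}).
\item Under weak supermajorization, we find the best factor $c_p$ such that the reversed hazard rate of $U_{n:n}$ is at least $c_p(F_{n:n})$ times that of $V_{n:n}$, for all $n$ and all baselines with $x\tilde r(x)$ decreasing and convex. It equals $(u-1+p)/(pu)$ throughout $1-p<u<1$ if and only if $p\le1/2$ (Theorems \ref{th:rh}--\ref{th:12}).
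\end{itemize}

Section 2 contains definitions and two lemmas. Section 3 deals with the $p$-larger order and reciprocal majorization, and Section 4 with weak supermajorization. In Section 5, the results are applied to the generalized linear failure rate and Pareto distributions. Section 6 concludes.

The baseline is always absolutely continuous with $F(0)=0$, and $\tau=\inf\{x:F(x)>0\}$. Conditions on $f$ refer to a suitable version of the density. Monotonicity is meant in the weak sense, and functions act on vectors componentwise. We put $\bm 1_n=(1,\dots,1)$ and $\bar p=1-p$.

\section{Preliminaries}

We first recall the orders that we use. See \citet{SS} and \citet{MOA} for their properties.

\begin{definition}
Let $U$ and $V$ have distribution functions $F_U$ and $F_V$. We write
\begin{itemize}
\item[(a)] $U\ge_{st}V$ (usual stochastic order) if $F_U\le F_V$;
\item[(b)] $U\ge_{rh}V$ (reversed hazard rate order) if $F_U/F_V$ is increasing, that is, $F_U(s)F_V(t)\le F_U(t)F_V(s)$ for $s\le t$.
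\end{itemize}
\end{definition}

A vector is called decreasing if its components are. We need the majorization orders only for such vectors.

\begin{definition}
For decreasing vectors, $\bm x\succeq_w\bm y$ (weak submajorization) means that $\sum_{i\le k}x_i\ge\sum_{i\le k}y_i$ for all $k$. For decreasing positive vectors $\bm\theta$ and $\bm\delta$, we write
\begin{itemize}
\item[(a)] $1/\bm\theta\succeq^{w}1/\bm\delta$ (weak supermajorization) if $-1/\bm\theta\succeq_w-1/\bm\delta$;
\item[(b)] $1/\bm\theta\succeq^{\rm p}1/\bm\delta$ ($p$-larger order) if $\ln\bm\theta\succeq_w\ln\bm\delta$;
\item[(c)] $1/\bm\theta\succeq^{rm}1/\bm\delta$ (reciprocal majorization) if $\bm\theta\succeq_w\bm\delta$.
\end{itemize}
\end{definition}

The next lemma is standard. Part $(i)$ is summation by parts, part $(ii)$ is Theorem 5.A.2 of \citet{MOA}, and the statement on products follows by using $(i)$ twice. By part $(ii)$, (a) implies (b) and (b) implies (c).

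\begin{lemma}\label{lem:maj}
\begin{itemize}
\item[(i)] If all partial sums of $e_1,\dots,e_n$ are nonnegative and $\nu_1\ge\dots\ge\nu_n\ge0$, then all partial sums of $\nu_1e_1,\dots,\nu_ne_n$ are nonnegative.
\item[(ii)] If $\bm x\succeq_w\bm y$ and $g$ is increasing and convex on an interval containing their components, then $g(\bm x)\succeq_w g(\bm y)$.
\item[(iii)] If $\bm x\succeq_w\bm y$ and $\bm x'\succeq_w\bm y'$, all four being decreasing, then $\bm x+\bm x'\succeq_w\bm y+\bm y'$. If they are also nonnegative, then $(x_ix_i')_i\succeq_w(y_iy_i')_i$.
\end{itemize}
\end{lemma}

Two functions occur throughout the proofs. For $0<c\le1$ and $x\ge0$, let
\[
\phi_c(x)=-\ln(1-c+ce^{-x}),\qquad \rho(x)=\frac{x}{1-e^{-x}},\qquad\rho(0)=1 .
\]
For a fixed $p\in(0,1]$, we abbreviate $\phi_p$ to $\phi$.

\begin{lemma}\label{lem:phi}
For $x,y,w\ge0$, the following statements hold.
\begin{itemize}
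\item[(i)] $\phi_c(x)$ is increasing in $c$, is increasing and concave in $x$, and satisfies $cx/\rho(x)\le\phi_c(x)\le cx$.
\item[(ii)] $\phi(x+y)=\phi(x)+\phi_{c}(y)$, where $c=\phi'(x)$.
\item[(iii)] $p-\phi'(x)=\bar p\,(e^x-1)\phi'(x)$.
\item[(iv)] $2pw-\phi(2w)\le\bar p\,(e^{2w}-1)[\phi(2w)-\phi(w)]$.
\item[(v)] $\rho$ is increasing, and $1\le\rho(x)\le1+x/2+x^2/12$.
\end{itemize}
\end{lemma}

\begin{proof}
The derivative $\phi_c'(x)=ce^{-x}/(1-c+ce^{-x})$ decreases from $c$, and $\phi_c(x)\ge c(1-e^{-x})$. This gives $(i)$, and $(ii)$ and $(iii)$ follow by substitution.

By $(iii)$, the left side of $(iv)$ is $\bar p\int_0^{2w}(e^s-1)\phi'(s)\,ds$. So it suffices to show that
\[
\int_0^w(e^s-1)\phi'(s)\,ds\le\int_w^{2w}(e^{2w}-e^s)\phi'(s)\,ds .
\]
Put $m(s)=e^s\phi'(s)=p/(\bar p+pe^{-s})$. The two sides equal $\int_0^wm(s)(1-e^{-s})\,ds$ and $\int_0^wm(2w-s)(e^s-1)\,ds$. Since $m$ is increasing and $1-e^{-s}\le e^s-1$, part $(iv)$ follows.

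Finally, $1/\rho(x)=\int_0^1e^{-sx}ds$ is decreasing, and $\rho(x)=\frac x2+\frac x2\coth\frac x2$. A comparison of the power series of $y\cosh y$ and $(1+y^2/3)\sinh y$ gives $y\coth y\le1+y^2/3$, which proves $(v)$.
\end{proof}

\section{The $p$-larger order and reciprocal majorization}

In this section, we compare the distribution functions of the largest claims. We work under the following assumptions.

\begin{itemize}
\item[$(A1)$] $X_i\sim F^{\alpha_i}(\frac{x-\lambda_i}{\theta_i})$, $Y_i\sim F^{\beta_i}(\frac{x-\mu_i}{\delta_i})$, $E(J_i)=p_i$ and $E(J_i^*)=q_i$, where $0<p_i,q_i\le1$. Within each portfolio, the $2n$ variables are independent.
\item[$(A2)$] The eight parameter vectors are decreasing, $p_1=p$, and $\bm p\succeq_w\bm q$, $\bm\lambda\succeq_w\bm\mu$, $\bm\alpha\succeq_w\bm\beta$.
\end{itemize}
The scales will satisfy one of the relations on the left below. Next to each is the corresponding condition on the baseline, which is imposed on $(\tau,\infty)$.
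\[
\begin{array}{llll}
(M1)&1/\bm\theta\succeq^{\rm p}1/\bm\delta;\qquad&(C1)&x\tilde r(x)\text{ is decreasing};\\
(M2)&1/\bm\theta\succeq^{rm}1/\bm\delta;&(C2)&x^2\tilde r(x)\text{ is decreasing};\\
(M3)&1/\bm\theta\succeq^{w}1/\bm\delta;&(C3)&x\tilde r(x)\text{ is decreasing and convex}.
\end{array}
\]
For $t\ge0$, put $z_i=(t-\lambda_i)/\theta_i$ and $z_i^*=(t-\mu_i)/\delta_i$. Then
\begin{equation}\label{eq:cdf}
F_{n:n}(t)=\prod_{i=1}^n\big[1-p_i+p_iF^{\alpha_i}(z_i)\big],\quad
G_{n:n}(t)=\prod_{i=1}^n\big[1-q_i+q_iF^{\beta_i}(z_i^*)\big].
\end{equation}
In every construction in this paper, all locations have a common value $\lambda$ and $t=\lambda+1$, so that $\bm z=1/\bm\theta$ and $\bm z^*=1/\bm\delta$.

Let $\omega_1(x)=-\ln x$ and $\omega_2(x)=1/x$.

\begin{lemma}\label{lem:z}
Let $(A2)$ and $(Mj)$ hold, where $j\in\{1,2\}$, and let $t>\lambda_1$. Then $\omega_j(\bm z)$ and $\omega_j(\bm z^*)$ are decreasing, and $\omega_j(\bm z)\succeq_w\omega_j(\bm z^*)$. In particular, $z_i\ge z_1$ and $z_i^*\ge z_1$ for all $i$.
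\end{lemma}

\begin{proof}
We have $\omega_1(z_i)=\ln\theta_i-\ln(t-\lambda_i)$ and $\omega_2(z_i)=\theta_i/(t-\lambda_i)$. Both $-\ln(t-\lambda)$ and $1/(t-\lambda)$ are increasing and convex in $\lambda<t$. Now apply Lemma \ref{lem:maj}$(ii)$ and $(iii)$.
\end{proof}

The first theorem shows, for an arbitrary baseline, how much of the usual stochastic order survives. Fix $\alpha>0$ and let $\bar H=1-F^\alpha$. Let $\xi_j$ be the infimum of those $x>0$ for which $\bar H$, restricted to $[x,\infty)$, is a convex function of $\omega_j$. Equivalently, $\xi_j$ is the point beyond which $x^j(F^\alpha)'(x)$ is decreasing. If there is no such point, then $\xi_j=\infty$. Define
\[
u_j=1-p\bar H(\xi_j)\in[1-p,1].
\]

\begin{theorem}\label{th:level}
Let $F$ be any baseline and $j\in\{1,2\}$.
\begin{itemize}
\item[(i)] If $(A1)$, $(A2)$ and $(Mj)$ hold with $\bm\alpha=\bm\beta=\alpha\bm1_n$, then $F_{n:n}(t)\le\max\{G_{n:n}(t),u_j\}$ for all $t$.
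\item[(ii)] For every $n\ge3$ and $0\le u<u_j$, there are portfolios as in $(i)$, with $\bm p=\bm q$, such that $u<G_{n:n}(t)<F_{n:n}(t)$ for some $t$.
\end{itemize}
In particular, if $p<1$, there is no baseline for which these assumptions imply $U_{n:n}\ge_{st}V_{n:n}$ for all $n$.
\end{theorem}

\begin{proof}
$(i)$ Suppose $F_{n:n}(t)>u_j$. Since $F_{n:n}(t)\le1-p\bar H(z_1)$, we get $z_1>\xi_j$. Lemmas \ref{lem:z} and \ref{lem:maj} give $\bar H(\bm z)\succeq_w\bar H(\bm z^*)$, and then $(p_i\bar H(z_i))_i\succeq_w(q_i\bar H(z_i^*))_i$. Applying the increasing convex function $-\ln(1-x)$ and summing, we obtain $F_{n:n}(t)\le G_{n:n}(t)$.

$(ii)$ A bounded increasing convex function on an interval unbounded to the right is constant. Hence $\xi_j>0$, and we can choose $0<x<\xi_j$ with $1-p\bar H(x)>u$. On $[x,\infty)$, the continuous function $\bar H$ is not convex in $\omega_j$. So there are $x\le a<b<c$ such that
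\[
\omega_j(a)+\omega_j(c)=2\omega_j(b),\qquad\bar H(a)+\bar H(c)<2\bar H(b).
\]
Take $1/\bm\theta=(x,a,c,c,\dots,c)$, $1/\bm\delta=(x,b,b,c,\dots,c)$ and $\bm p=\bm q=(p,\varepsilon,\dots,\varepsilon)$. Then $(Mj)$ holds. For small $\varepsilon$ we have $[1-\varepsilon\bar H(a)][1-\varepsilon\bar H(c)]>[1-\varepsilon\bar H(b)]^2$, so that $F_{n:n}(t)>G_{n:n}(t)$. Both tend to $1-p\bar H(x)>u$ as $\varepsilon\to0$.
\end{proof}

\begin{remark}\label{rem:vac}
Theorem \ref{th:level} does not formally contradict Theorems 4.3 and 4.5 of \citet{DK}, because their hypotheses cannot hold on $(0,\infty)$. If $xr(x)$ or $x^2r(x)$ were decreasing there, then $r$ would not be integrable at $0$. One may instead ask that $xr(x)$ be decreasing on the support only. This implies $(C1)$, since $\tilde r=r(1-F)/F$, but it does not give the usual stochastic order.
\end{remark}

\begin{counterexample}
Let $F(x)=1-1/x$ for $x\ge1$, so that $xr(x)=1$ on the support. Take unit shapes, $\bm p=\bm q=(\frac12,\frac12)$, $\bm\theta=(4,\frac14)$ and $\bm\delta=(1,1)$. Then $(M1)$ holds, but $F_{2:2}(\lambda+1)=7/16>1/4=G_{2:2}(\lambda+1)$.
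\end{counterexample}

Theorem \ref{th:level} says nothing below the level $u_j$, and for the uniform baseline $u_1=1$. We now look for an inequality that is valid at every level. For $0\le v\le1$, define the increasing function
\begin{equation}\label{eq:Gamma}
\Gamma_p(v)=\max\Big\{1-p+pv^{1/p},\ \ \sup_{w>0}\,(1-p+pe^{-w})^{1-1/\rho(w)}\,v^{1/\rho(w)}\Big\}.
\end{equation}
Equivalently, for $L\ge0$,
\begin{equation}\label{eq:K}
-\ln\Gamma_p(e^{-L})=\min\Big\{\phi(L/p),\ \inf_{w>0}K(w,L)\Big\},\quad K(w,L)=\phi(w)+\frac{L-\phi(w)}{\rho(w)}.
\end{equation}
If $\phi(w)\ge L$, then $K(w,L)\ge L\ge\phi(L/p)$. So only those $w$ with $\phi(w)<L$ matter in \eqref{eq:K}.

The following lemma is the main step. The usual Schur-convexity argument is not available, because the functions $\phi_c$ are concave. Instead, we merge risks into the first one for as long as Lemma \ref{lem:phi}$(ii)$ shows that this lowers the sum $A$.

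\begin{lemma}\label{lem:key}
Let $1\ge p=p_1\ge\dots\ge p_n>0$, and let $\bm x\succeq_w\bm y$ be decreasing nonnegative vectors. Put $A=\sum_i\phi_{p_i}(x_i)$ and $B=\sum_i\phi_{p_i}(y_i)$. Then $e^{-A}\le\Gamma_p(e^{-B})$.
\end{lemma}

\begin{proof}
We may assume $x_1>0$. We must show that $A\ge\phi(B/p)$, or that $A\ge K(w,B)$ for some $w>0$.

Let $T_i=x_1+\dots+x_i$. Let $k$ be the first index with $p_{k+1}<\phi'(T_k)$, and let $k=n$ if there is none. For $2\le i\le k$ we have $p_i\ge\phi'(T_{i-1})$. By Lemma \ref{lem:phi}$(i)$ and $(ii)$, it follows that $\phi_{p_i}(x_i)\ge\phi(T_i)-\phi(T_{i-1})$. For $i>k$, we use $\phi_{p_i}(x_i)\ge p_ix_i/\rho(x_i)$. With $R=\sum_{i>k}p_ix_i$, summation gives
\begin{equation}\label{eq:merge}
A\ge\phi(T_k)+\frac{R}{\rho(w)}\qquad\text{whenever } w\ge x_i\text{ for all } i>k .
\end{equation}

\emph{Case 1: $k=1$.} Take $w=x_1$. The weights $\phi'(w),p_2,\dots,p_n$ are decreasing. By concavity and Lemma \ref{lem:maj}$(i)$,
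\[
B\le\phi(w)+\phi'(w)(y_1-x_1)+\sum_{i\ge2}p_iy_i\le\phi(w)+R .
\]
Together with \eqref{eq:merge}, this gives $A\ge K(w,B)$.

\emph{Case 2: $k\ge2$.} Take $w=T_k/2$. Then $w\ge x_2$, so \eqref{eq:merge} applies. Also,
\begin{equation}\label{eq:B}
B\le\sum_ip_iy_i\le\sum_ip_ix_i\le2pw+R .
\end{equation}
If $\rho(w)\phi'(2w)\le p$, then concavity yields
\[
\phi(B/p)\le\phi(2w+R/p)\le\phi(2w)+\frac{\phi'(2w)R}{p}\le\phi(2w)+\frac R{\rho(w)}\le A .
\]
Otherwise, Lemma \ref{lem:phi}$(iii)$ shows that $\rho(w)-1>\bar p(e^{2w}-1)$. By Lemma \ref{lem:phi}$(iv)$, we then have $2pw-\phi(2w)\le[\rho(w)-1][\phi(2w)-\phi(w)]$, that is,
\[
2pw\le\phi(w)+\rho(w)[\phi(2w)-\phi(w)].
\]
By \eqref{eq:merge}, $R\le\rho(w)[A-\phi(2w)]$. Adding these two inequalities and using \eqref{eq:B}, we get $B\le\phi(w)+\rho(w)[A-\phi(w)]$. Hence $A\ge K(w,B)$.
\end{proof}

We can now state the main result. All four kinds of parameter may be heterogeneous at once, and the shapes need not be at most $1$.

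\begin{theorem}\label{th:main}
Let $j\in\{1,2\}$ and $0<p\le1$. If the baseline satisfies $(Cj)$, then
\begin{equation}\label{eq:main}
F_{n:n}(t)\le\Gamma_p\big(G_{n:n}(t)\big)\qquad\text{for all } t,
\end{equation}
for every $n$ and all portfolios satisfying $(A1)$, $(A2)$ and $(Mj)$. Conversely, if \eqref{eq:main} holds for all such portfolios with $n=2$, then the baseline satisfies $(Cj)$.
\end{theorem}

\begin{proof}
Let $\ell=-\ln F$ on $(\tau,\infty)$. Its derivative with respect to $\omega_j$ is $x^j\tilde r(x)$. Thus $\ell$ is an increasing function of $\omega_j$, and $(Cj)$ says exactly that this function is convex.

If $F(z_1)=0$, then $F_{n:n}(t)\le1-p=\Gamma_p(0)$. Otherwise $z_1>\tau$, and we put
\begin{equation}\label{eq:xy}
x_i=\alpha_i\ell(z_i),\qquad y_i=\beta_i\ell(z_i^*).
\end{equation}
By Lemmas \ref{lem:z} and \ref{lem:maj}, these vectors are decreasing and $\bm x\succeq_w\bm y$. In the notation of Lemma \ref{lem:key}, $F_{n:n}(t)=e^{-A}$. Moreover, $(p_i(1-e^{-y_i}))_i\succeq_w(q_i(1-e^{-y_i}))_i$. Applying $-\ln(1-x)$ and summing gives $e^{-B}\le G_{n:n}(t)$. Since $\Gamma_p$ is increasing, \eqref{eq:main} follows from Lemma \ref{lem:key}.

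For the converse, let $L\to0$ in \eqref{eq:K}. The values of $w$ with $\phi(w)<L$ tend to $0$ uniformly, and $K(w,L)\ge L/\rho(w)$. Also $\phi(L/p)/L\to1$. Therefore $-\ln\Gamma_p(e^{-L})/L\to1$. Now let $\tau<a<b<c$ satisfy $\omega_j(a)+\omega_j(c)=2\omega_j(b)$. Take $1/\bm\theta=(a,c)$, $1/\bm\delta=(b,b)$, $\bm p=\bm q=(p,p)$ and all shapes equal to $\varepsilon$. Taking logarithms in \eqref{eq:main}, dividing by $p\varepsilon$ and letting $\varepsilon\to0$, we find $\ell(a)+\ell(c)\ge2\ell(b)$. As $\ell$ is continuous, it is convex in $\omega_j$.
\end{proof}

The next theorem shows that \eqref{eq:main} cannot be improved at any level. Each term in \eqref{eq:Gamma} comes from one family of portfolios.

\begin{theorem}\label{th:sharp}
Let $j\in\{1,2\}$, $0<p\le1$ and $0<v<1$. For every baseline, there is a sequence of pairs of portfolios, of growing size, which satisfy $(A1)$, $(A2)$, $(Mj)$ and $\bm p=\bm q$, and along which
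\[
G_{n:n}(t)\to v,\qquad F_{n:n}(t)\to\Gamma_p(v)
\]
at a fixed point $t$. All shapes can be taken equal to $1$ if $j=1$ and $F$ is uniform on $(0,1)$, or if $j=2$ and $F(x)=e^{-1/x}$. These two baselines satisfy $(C1)$ and $(C2)$, respectively.
\end{theorem}

\begin{proof}
Let $\bm x\succeq_w\bm y$ be decreasing and positive. These vectors can be realized in \eqref{eq:xy}. For a general baseline, take a common scale $\theta$ with $F(1/\theta)=e^{-1}$, and let $\bm\alpha=\bm x$, $\bm\beta=\bm y$. With unit shapes, take $\bm\theta=e^{\bm x}$, $\bm\delta=e^{\bm y}$ for the uniform baseline, and $\bm\theta=\bm x$, $\bm\delta=\bm y$ for $F(x)=e^{-1/x}$. With $\bm q=\bm p$, we get $F_{n:n}(t)=e^{-A}$ and $G_{n:n}(t)=e^{-B}$. Vectors with zero components are limits of $\bm x+\varepsilon\bm1_n$ and $\bm y+\varepsilon\bm1_n$.

Let $L=-\ln v$. It remains to make $B$ tend to $L$ while $A$ tends to any one of the relevant values in \eqref{eq:K}. A diagonal argument then completes the proof.

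\emph{First family.} Take $\bm p=p\bm1_n$, $\bm x=(L/p,0,\dots,0)$ and $\bm y=\frac{L}{pn}\bm1_n$. Then $A=\phi(L/p)$ and $B=n\phi(L/(pn))\to L$.

\emph{Second family.} Fix $w>0$ with $\phi(w)<L$, and put $M=[L-\phi(w)]/w$. For an integer $m\ge M/p$, take $n=1+m^2$ and
\[
\bm p=\Big(p,\frac Mm,\dots,\frac Mm\Big),\quad
\bm x=(\underbrace{w,\dots,w}_{m+1},0,\dots,0),\quad
\bm y=\Big(w,\frac wm,\dots,\frac wm\Big).
\]
Then $\bm x\succeq_w\bm y$. As $m\to\infty$,
\begin{align*}
A&=\phi(w)+m\,\phi_{M/m}(w)\to\phi(w)+M(1-e^{-w})=K(w,L),\\
B&=\phi(w)+m^2\phi_{M/m}(w/m)\to\phi(w)+Mw=L,
\end{align*}
where the second limit follows from Lemma \ref{lem:phi}$(i)$.
\end{proof}

In the first family, all policies are equally likely to claim. The second has one frequent claimant and many rare ones. We now determine when the second family is needed.

\begin{theorem}\label{th:34}
If $p\le3/4$, then $\Gamma_p(v)=1-p+pv^{1/p}$ for all $v\in[0,1]$. If $p>3/4$, then $\Gamma_p(v)>1-p+pv^{1/p}$ for all $v<1$ sufficiently close to $1$.
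\end{theorem}

\begin{proof}
The case $v=0$ is clear. Write $v=e^{-px}$ with $x\ge0$, and consider
\[
E(w,x)=\rho(w)[K(w,px)-\phi(x)]=px-\phi(x)-[\rho(w)-1][\phi(x)-\phi(w)].
\]
By \eqref{eq:K}, $\Gamma_p(v)=1-p+pv^{1/p}$ exactly when $E(w,x)\ge0$ for all $w>0$.

Let $\bar p\ge1/4$. If $x\le w$, then $E(w,x)\ge0$ because $\phi(x)\le px$. If $x>w$, Lemma \ref{lem:phi}$(iii)$ gives
\[
E(w,x)=\bar p\int_0^w(e^s-1)\phi'(s)\,ds+\int_w^x\big[\bar p(e^s-1)-\rho(w)+1\big]\phi'(s)\,ds .
\]
For $s\ge w$, Lemma \ref{lem:phi}$(v)$ shows that the bracket is at least
\[
\tfrac14\big(s+s^2/2-2w-w^2/3\big)\ge-\tfrac14\max\{2w-s,0\}.
\]
Since $\phi'$ is positive and decreasing, we conclude that
\[
E(w,x)\ge\frac{\phi'(w)}4\Big[\int_0^ws\,ds-\int_w^{2w}(2w-s)\,ds\Big]=0 .
\]

On the other hand, $\phi(x)=px-p\bar px^2/2+O(x^3)$ and $\rho(w)=1+w/2+O(w^2)$ near $0$. Hence $E(w,2w)=2p(\bar p-\frac14)w^2+O(w^3)$. If $\bar p<1/4$, this is negative for all small $w>0$.
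\end{proof}

\begin{remark}
The transition at $3/4$ is caused by unequal occurrence probabilities. If $\bm p=p\bm1_n$, then $k=n$ in the proof of Lemma \ref{lem:key}, and $A\ge\phi(T_n)\ge\phi(B/p)$. In this case Theorem \ref{th:main} holds with the bound $1-p+pG_{n:n}^{1/p}$ for every $p$. For $p=1$, we recover the result of \citet{KFK} on the $p$-larger order.
\end{remark}

It is not enough that the first claim alone be certain.

\begin{counterexample}
Take the uniform baseline, unit shapes, $\bm p=\bm q=(1,\frac12,\frac12)$, $\bm\theta=(4,4,1)$ and $\bm\delta=(4,2,2)$. Then $(M1)$ and $(C1)$ hold, but $F_{3:3}(\lambda+1)=10/64>9/64=G_{3:3}(\lambda+1)$.
\end{counterexample}

\citet{DK} compare the probabilities through $\psi(\bm p)\succeq_w\psi(\bm q)$, with $\psi$ increasing and convex. Assumption $(A2)$ is the case $\psi(x)=x$. By Lemma \ref{lem:maj}$(ii)$, it also covers every strictly increasing concave $\psi$. It cannot be relaxed to all convex $\psi$.

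\begin{counterexample}
Let $\psi(x)=x^2$, $\bm p=(p,p/n^2,\dots,p/n^2)$ and $\bm q=(p/\sqrt n)\bm1_n$, so that $\psi(\bm p)\succeq_w\psi(\bm q)$. Let all severities have the same distribution, with survival probability $\sigma>0$ at $t$. As $n\to\infty$, we have $G_{n:n}(t)\to0$ and $F_{n:n}(t)\to1-p\sigma$, which can be arbitrarily close to $1$.
\end{counterexample}

\section{Weak supermajorization}

We turn to the reversed hazard rates $\tilde r_{n:n}$ of $U_{n:n}$ and $\tilde s_{n:n}$ of $V_{n:n}$. The obstacle here is the atom at zero. The elementary comparison of end values in the next proof is also used by \citet{San} for exponential variables with an atom at zero.

\begin{theorem}\label{th:rigid}
Let $(A1)$ hold with any baseline, and suppose that $\prod_i(1-p_i)=\prod_i(1-q_i)>0$. Then $U_{n:n}\ge_{rh}V_{n:n}$ only if $F_{n:n}=G_{n:n}$.
\end{theorem}

\begin{proof}
The ratio $F_{n:n}/G_{n:n}$ equals $1$ at $0$ and tends to $1$ at infinity. If it is increasing, it is constant.
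\end{proof}

So, when $\bm p=\bm q$ and $p<1$, no two different largest-claim distributions are ordered in this sense. We therefore look for the best factor in an inequality $\tilde r_{n:n}\ge c\,\tilde s_{n:n}$. For $z_1>\tau$, put
\[
a_i=\frac{\alpha_i}{\theta_i}\tilde r(z_i),\quad b_i=\frac{\beta_i}{\delta_i}\tilde r(z_i^*),\quad\sigma_i=1-F^{\alpha_i}(z_i),\quad\pi_i=\frac{p_i(1-\sigma_i)}{1-p_i\sigma_i}.
\]
Under $(A2)$ and $(M3)$, all $z_i$ and $z_i^*$ exceed $\tau$ by Lemma \ref{lem:z}. Differentiating \eqref{eq:cdf}, with $y_i$ as in \eqref{eq:xy}, we obtain
\begin{equation}\label{eq:rates}
\tilde r_{n:n}(t)=\sum_i\pi_ia_i,\qquad\tilde s_{n:n}(t)=\sum_i\phi_{q_i}'(y_i)\,b_i\le\sum_iq_ib_i .
\end{equation}

The following lemma extends the convexity argument of \citet[Theorem 3.2]{KT} to heterogeneous locations and shapes.

\begin{lemma}\label{lem:ab}
Let $(A2)$, $(M3)$ and $(C3)$ hold, and let $z_1>\tau$. Then $\bm a$ and $\bm b$ are decreasing, and $\bm a\succeq_w\bm b$.
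\end{lemma}

\begin{proof}
Let $g(x)=x\tilde r(x)$, with right derivative $g'$, and let $\Phi(d,m)=g(dm)/d$ for $d,m>0$ with $dm>\tau$. Put $d_i=t-\lambda_i$, $d_i^*=t-\mu_i$, $m_i=1/\theta_i$ and $m_i^*=1/\delta_i$. These four sequences are increasing, and $d_im_i^*\ge d_1m_1>\tau$. We have $a_i=\alpha_i\Phi(d_i,m_i)$ and $b_i=\beta_i\Phi(d_i^*,m_i^*)$.

The function $\Phi$ is decreasing and convex in each variable. For the variable $d$, this holds because it is a product of two nonnegative decreasing convex functions. Consequently $\bm a$ and $\bm b$ are decreasing, and
\begin{align*}
\Phi(d_i,m_i)-\Phi(d_i,m_i^*)&\ge-g'(d_im_i^*)\,(m_i^*-m_i),\\
\Phi(d_i,m_i^*)-\Phi(d_i^*,m_i^*)&\ge\frac{g(z_i^*)-z_i^*g'(z_i^*)}{(d_i^*)^2}\,(\lambda_i-\mu_i).
\end{align*}
By $(C3)$, both $-g'(x)$ and $g(x)-xg'(x)$ are nonnegative and decreasing. So the coefficients on the right are nonnegative and decreasing in $i$. The partial sums of $m_i^*-m_i$ and of $\lambda_i-\mu_i$ are nonnegative. Lemma \ref{lem:maj}$(i)$ therefore gives $(\Phi(d_i,m_i))_i\succeq_w(\Phi(d_i^*,m_i^*))_i$, and Lemma \ref{lem:maj}$(iii)$ completes the proof.
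\end{proof}

Define $c_p(u)=0$ for $0<u\le1-p$. For $1-p<u<1$, define
\begin{equation}\label{eq:c}
c_p(u)=1-\sup_{0<h\le1-u}Q\Big(h,\ln\frac{1-h}{u}\Big),\qquad
Q(h,D)=\frac hp\cdot\frac{\bar ph/(1-h)+D}{h+D}.
\end{equation}
Here $\bar p\le1-h$. Thus $Q(h,D)$ is increasing in $D\ge0$ and is at most $h/p$. In particular, $c_p(u)\ge(u-\bar p)/p>0$ in this range.

\begin{theorem}\label{th:rh}
Let $(A1)$, $(A2)$, $(M3)$ and $(C3)$ hold. Then, for every $t$ with $1-p<F_{n:n}(t)<1$,
\[
\tilde r_{n:n}(t)\ge c_p\big(F_{n:n}(t)\big)\,\tilde s_{n:n}(t).
\]
\end{theorem}

\begin{proof}
Let $u=F_{n:n}(t)$. As $u>1-p$, we have $z_1>\tau$, and $\sigma_i$ is decreasing in $i$. Put $h=p\sigma_1\in(0,1-u]$ and $D=\ln\frac{1-h}u$. Fix $k$, and let $D_k=\sum_{2\le i\le k}p_i\sigma_i$. Then $D_k\le-\sum_{i\ge2}\ln(1-p_i\sigma_i)=D$. Since
\[
p_i-\pi_i=\frac{(1-p_i)p_i\sigma_i}{1-p_i\sigma_i}\le p_i\sigma_i ,
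\]
we have
\[
\sum_{i\le k}(p_i-\pi_i)\le\frac{\bar ph}{1-h}+D_k,\qquad\sum_{i\le k}p_i\ge\frac{h+D_k}{\sigma_1}.
\]
The ratio of these two sums is at most $Q(h,D_k)\le Q(h,D)\le1-c_p(u)$. Hence all partial sums of $\pi_i-c_p(u)p_i$ are nonnegative. By Lemmas \ref{lem:maj} and \ref{lem:ab},
\[
\sum_i\pi_ia_i\ge c_p(u)\sum_ip_ia_i\ge c_p(u)\sum_iq_ib_i .
\]
The result follows from \eqref{eq:rates}.
\end{proof}

The factor $c_p$ is already optimal for the exponential baseline, for which $x\tilde r(x)=x/(e^x-1)$ is decreasing and convex \citep{KFK}. In particular, no positive factor is available at levels up to $1-p$.

\begin{theorem}\label{th:rhsharp}
Let $F(x)=1-e^{-x}$, $0<p\le1$ and $0<u<1$. There is a sequence of pairs of portfolios satisfying $(A1)$, $(A2)$ and $(M3)$, each with $\bm p=\bm q$ and a common shape less than $1$, along which
\[
F_{n:n}(t)\to u,\qquad\tilde r_{n:n}(t)/\tilde s_{n:n}(t)\to c_p(u)
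\]
at a fixed point $t$.
\end{theorem}

\begin{proof}
Fix $0<\sigma<1$ and $M\ge0$. Let $\bm p=\bm q$ consist of $p$ followed by $m\ge M/p$ components equal to $M/m$. These components are omitted if $M=0$. Take all shapes equal to $\varepsilon$, and let $\theta_i=(1-\sigma)^{-1/\varepsilon}$ and $\delta_i=1/\varepsilon$. For small $\varepsilon$ we have $\theta_i\ge\delta_i$, so $(M3)$ holds.

As $\varepsilon\to0$, we have $\sigma_i\to\sigma$, $y_i\to0$, $a_i/\varepsilon\to1$ and $b_i/\varepsilon\to1$. Letting first $\varepsilon\to0$ and then $m\to\infty$ in \eqref{eq:cdf} and \eqref{eq:rates}, we get
\[
F_{n:n}(t)\to(1-p\sigma)e^{-M\sigma},\qquad
\frac{\tilde r_{n:n}(t)}{\tilde s_{n:n}(t)}\to1-\frac{\bar pp\sigma/(1-p\sigma)+M\sigma}{p+M}.
\]
If $u>1-p$, take any $0<h\le1-u$, and put $D=\ln\frac{1-h}u$, $\sigma=h/p$ and $M=D/\sigma$. The two limits are $u$ and $1-Q(h,D)$. If $u\le1-p$, put $M=\ln(\bar p/u)$ and let $\sigma\to1$. The two limits tend to $u$ and $0$. A diagonal argument completes the proof.
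\end{proof}

As in Section 3, the answer has a simple form up to a threshold, but the threshold is different.

\begin{theorem}\label{th:12}
If $p\le1/2$, then $c_p(u)=(u-1+p)/(pu)$ for all $u\in(1-p,1)$. If $p>1/2$, then $c_p(u)<(u-1+p)/(pu)$ for all $u<1$ sufficiently close to $1$.
\end{theorem}

\begin{proof}
The choice $h=1-u$ in \eqref{eq:c} gives
\[
Q(1-u,0)=\frac{\bar p(1-u)}{pu}=1-\frac{u-1+p}{pu}.
\]
For any other $h$, write $u=(1-h)e^{-D}$. After clearing denominators, $Q(h,D)\le Q(1-u,0)$ becomes
\begin{equation}\label{eq:half}
\bar ph^2+h(1-h)D\le\bar p\,(h+D)(h+e^D-1).
\end{equation}
If $\bar p\ge1/2$, the right side is at least $\bar p(h+D)^2\ge\bar ph^2+hD$, and \eqref{eq:half} holds.

If $\bar p<1/2$, choose $\eta>0$ with $\bar p(2+\eta)<1$, and let $D=\eta h$. The left side of \eqref{eq:half} minus the right side is $\eta[1-\bar p(2+\eta)]h^2+O(h^3)$, which is positive for small $h$. The corresponding values $u=(1-h)e^{-\eta h}$ fill a left neighbourhood of $1$.
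\end{proof}

The two thresholds can be expressed through one random variable. Let $U^\sharp$ have distribution function
\[
F^\sharp(t)=\Big(\frac{\max\{F_{n:n}(t)-1+p,\,0\}}{p}\Big)^{p}.
\]

\begin{corollary}\label{cor:two}
Let $0<p\le1$ and $j\in\{1,2\}$.
\begin{itemize}
\item[(i)] $U^\sharp\ge_{st}V_{n:n}$ holds for all $n$ and all portfolios satisfying $(A1)$, $(A2)$, $(Mj)$ and $(Cj)$ if and only if $p\le3/4$.
\item[(ii)] $U^\sharp\ge_{rh}V_{n:n}$ holds for all $n$ and all portfolios satisfying $(A1)$, $(A2)$, $(M3)$ and $(C3)$ if and only if $p\le1/2$.
\end{itemize}
\end{corollary}

\begin{proof}
The inequality $F^\sharp\le G_{n:n}$ is equivalent to $F_{n:n}\le1-p+pG_{n:n}^{1/p}$. So $(i)$ follows from Theorems \ref{th:main}--\ref{th:34}.

For $(ii)$, note that $F^\sharp=0$ where $F_{n:n}\le1-p$. By Lemma \ref{lem:z}, $F^\sharp=G_{n:n}=1$ where $F_{n:n}=1$. On the interval between, with $u=F_{n:n}(t)$,
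\[
\frac{d}{dt}\ln\frac{F^\sharp(t)}{G_{n:n}(t)}=\frac{pu}{u-1+p}\,\tilde r_{n:n}(t)-\tilde s_{n:n}(t).
\]
Now apply Theorems \ref{th:rh}--\ref{th:12}.
\end{proof}

\section{Applications}

We illustrate the results with two baselines. The first was also used by \citet{DK}. Write $\mathrm{VaR}_v(W)=\inf\{t:P(W\le t)\ge v\}$. Since $\Gamma_p$ is increasing, \eqref{eq:main} implies
\begin{equation}\label{eq:var}
\mathrm{VaR}_v(V_{n:n})\le\mathrm{VaR}_u(U_{n:n})\qquad\text{whenever }0<v<1\text{ and }\Gamma_p(v)<u<1 .
\end{equation}

\subsection{Generalized linear failure rate distribution}

Let $F(x)=[1-e^{-(ax+bx^2/2)}]^d$ for $x\ge0$, where $a,d>0$ and $b\ge0$. Then $x\tilde r(x)=d(a+bx)/N(x)$, where $N(x)=(e^{ax+bx^2/2}-1)/x$. The power series of $N$ has nonnegative coefficients, so $N$ is convex. The derivative of $x\tilde r(x)$ has the sign of $bN(x)-(a+bx)N'(x)$. This function is decreasing and equals $a(b-a^2)/2$ at $0$. Hence $(C1)$ holds exactly when $b\le a^2$. If $b=0$, then $(C3)$ holds as well. Theorem \ref{th:main} and Corollary \ref{cor:two} give the following result.

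\begin{corollary}
For this baseline, \eqref{eq:main} holds for all portfolios satisfying $(A1)$, $(A2)$ and $(M1)$ if and only if $b\le a^2$. If $b=0$ and $p\le1/2$, then $(A1)$, $(A2)$ and $(M3)$ imply $U^\sharp\ge_{rh}V_{n:n}$.
\end{corollary}

\begin{example}
Let $b\le a^2$ and $p=0.1$, and assume $(A1)$, $(A2)$ and $(M1)$. We have $\Gamma_{0.1}(0.995)=0.9+0.1(0.995)^{10}=0.995111\ldots$ By \eqref{eq:var},
\[
\mathrm{VaR}_{0.995}(V_{n:n})\le\mathrm{VaR}_{0.99512}(U_{n:n}),
\]
whatever the number of risks and the degree of heterogeneity.
\end{example}

\begin{example}
For exponential severities ($a=d=\alpha=1$, $b=0$), the function $x^je^{-x}$ is decreasing exactly for $x\ge j$. The levels in Theorem \ref{th:level} are therefore $1-p/e$ for the $p$-larger order and $1-p/e^2$ for reciprocal majorization.
\end{example}

\subsection{Pareto distribution}

Let $F(x)=1-x^{-\gamma}$ for $x\ge1$, where $\gamma>0$. Then $x\tilde r(x)=\gamma\sum_{k\ge1}x^{-k\gamma}$ for $x>1$. So $(C1)$ and $(C3)$ always hold, while $(C2)$ holds exactly when $\gamma\ge1$.

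\begin{corollary}
For the Pareto baseline, \eqref{eq:main} holds for all portfolios satisfying $(A1)$, $(A2)$ and $(M2)$ if and only if $\gamma\ge1$. With $(M1)$ in place of $(M2)$, it holds for every $\gamma>0$.
\end{corollary}

\begin{example}
With unit shapes, $x^jf(x)=\gamma x^{j-1-\gamma}$ for $x>1$. Hence $u_1=1-p$, and the lower bound $1-p$ on the level in Theorem \ref{th:level} is attained. For reciprocal majorization, $u_2=1-p$ if $\gamma\ge1$, and $u_2=1$ if $\gamma<1$.
\end{example}

\section{Concluding remarks}

When no claim is certain to occur, the $p$-larger order and reciprocal majorization do not guarantee the usual stochastic order of the largest claims, whatever the baseline. If the two portfolios also have the same occurrence probabilities, the reversed hazard rate order holds only trivially. For independent risks with similarly ordered and weakly majorized parameters, and under conditions on the baseline reversed hazard rate, we have found the best inequalities that replace these two orders. They depend only on the largest occurrence probability, and they change form at $3/4$ and $1/2$, respectively.

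Optimality is meant over all portfolio sizes. The bound $\Gamma_p$ is optimal for each admissible baseline when the shapes may vary. The factor $c_p$ is optimal over the class $(C3)$, and may be improvable for particular members of it. We have not determined the best bounds for a fixed number of risks.

\end{document}
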